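# Speed of convergence of the BFGS-IP algorithm on convex problems whose Lagrangian Hessian is singular of constant rank

Claude

*Autonomous unpublished manuscript*

**Abstract:** The BFGS interior point algorithm of Armand, Gilbert and Jan was designed for problems with a strongly convex Lagrangian. We study it, for a fixed barrier parameter, on smooth convex problems with a nonempty compact solution set and a Lagrangian Hessian of constant rank. Terms 0/0 in the update are read as zero, and nothing else is changed. If the shift variables start at zero or the penalty parameter stays bounded, the iterates converge, the unit stepsize is eventually accepted, and the error after $k$ iterations is at most $(C/k)^{k/2}$. If the null space of the Hessian has dimension at most one, the error is at most $\exp(-k\log k+O(k\log\log k))$. A quadratic program in two variables attains this rate on an open set of feasible starting data. On the same program, some runs do not converge q-superlinearly.

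**Key-words:** BFGS update, convex programming, interior point algorithm, primal-dual method, r-superlinear convergence, singular Hessian.

## 1 Introduction

Consider the problem

$$\min f(x)\quad\text{subject to}\quad c(x)\ge 0, \tag{1.1}$$

in which $f$ and the $m$ functions $-c_{(i)}$ are convex on $\mathbb R^n$, and let $\ell(x,\lambda)=f(x)-\lambda^\top c(x)$. Armand, Gilbert and Jan [2, 3] solve its barrier problems by a primal-dual method, Algorithm $\mathrm A_\mu$, in which a BFGS matrix replaces $\nabla^2_{xx}\ell$. They prove global and q-superlinear convergence when one of the data functions is strongly convex [2], and then when the Lagrangian is [3].

Even the second hypothesis fails as soon as one variable enters the problem linearly, as $t$ does in $\min\{t: t\ge f_i(x),\ 1\le i\le m\}$. The barrier problem can still be nondegenerate, since the interior point terms supply the missing curvature. But the BFGS matrices must now learn a zero eigenvalue, and their log-determinant, on which the classical analysis rests, may tend to $-\infty$. We ask what such flat directions cost when the algorithm is not told where they are.

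We treat smooth problems with a nonempty compact solution set for which $\nabla^2_{xx}\ell$ has constant rank. The rank condition holds for linear programs, convex quadratically constrained quadratic programs, geometric programs in convex form, and the minimax problem above when the $\nabla^2f_i$ are positive definite. For runs whose shifts never vanish, we keep the hypothesis of [3] that the penalty parameter is bounded (see [1] for a different algorithm that avoids it). The answer has three parts.

- Global convergence and the acceptance of the unit stepsize survive, and the error is at most $(C/k)^{k/2}$ (Theorems 4.2 and 4.6, Proposition 4.3).
- With one flat direction, the worst-case logarithm of the error is $-k\log k+O(k\log\log k)$, so the error behaves roughly like $1/k!$ (Theorems 4.7 and 5.1).
- Q-superlinear convergence is lost, even on a quadratic program (Theorem 5.2).

In particular, $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ iterations give accuracy $\varepsilon$, and this order cannot be improved. Our constants depend on the run. With several flat directions, we do not know whether the exponent $k/2$ can be replaced by $(1-o(1))k$.

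The closest earlier work concerns partitioned updating. Griewank and Toint [9] allow singular element Hessians and prove local q-superlinear convergence under conditions on the initial matrices. Griewank [8] obtains r-superlinear convergence for uniformly convex elements and damps the update to handle singular ones. Dennis, Martínez and Tapia [5] obtain local q-superlinear convergence with a different update, which uses the known part of the Hessian. Here the update is undamped and starts from an arbitrary positive definite matrix.

For unconstrained problems with a positive definite Hessian, bounds of the form $(C/k)^{k/2}$ with explicit constants are due to Rodomanov and Nesterov [13] and to Jin and Mokhtari [10], and the q-order can be one [11]. The results of [12, 6] for unconstrained convex functions give convergence and complexity without strong convexity, but no superlinear rate in that setting.

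Section 2 collects facts on the BFGS formula, and Section 3 states the assumptions and the algorithm. Section 4 proves the upper bounds by comparing several BFGS sequences driven by the same steps. Section 5 contains the two examples.

## 2 Background

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the semidefinite order and $e$ for the vector of ones. The letter $C$ denotes positive constants, independent of the iteration indices, which may change from line to line.

For $X\succeq0$ and a pair $(\delta,\gamma)$ with $\gamma^\top\delta>0$ or $\gamma=0$, the BFGS update is

$$X_+=\mathcal D_\delta X+\frac{\gamma\gamma^\top}{\gamma^\top\delta},\qquad \mathcal D_\delta X:=X-\frac{X\delta\delta^\top X}{\delta^\top X\delta}. \tag{2.1}$$

If a denominator vanishes, so does its numerator. *Throughout the paper, such a fraction is read as zero.* With $\beta(X,\delta):=\|X\delta\|^2/\delta^\top X\delta$, one has

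$$\operatorname{tr}X_+=\operatorname{tr}X-\beta(X,\delta)+\frac{\|\gamma\|^2}{\gamma^\top\delta}. \tag{2.2}$$

For a unit vector $u$, $u^\top Xu\le\|Xu\|\le\beta(X,u)$. If $X\succ0$ and $\delta\neq0$, then $\det X_+=\det X\cdot\gamma^\top\delta/\delta^\top X\delta$.

Monotonicity properties of the update go back to Fletcher [7]. We use the following form.

**Lemma 2.1** *Let $U,V\succeq0$ be updated with the same pair. If $V\preceq aU$ with $a\ge1$, then $V_+\preceq aU_+$. If $\gamma^\top v=0$, then $v^\top U_+v\le v^\top Uv$.*

**Proof.** Both claims follow from $v^\top(\mathcal D_\delta X)v=\min_t\,(v-t\delta)^\top X(v-t\delta)$. □

The next lemma is contained in Theorems 2.1 and 3.2 of Byrd and Nocedal [4].

**Lemma 2.2** *Let $\{B_k\}$ be generated by (2.1) from $B_1\succ0$, with $0<\|\delta_k\|^2+\|\gamma_k\|^2\le C\gamma_k^\top\delta_k$.*

*(i) There is $b>0$ such that, for every $k$, $\delta_j^\top B_j\delta_j\ge b\|\delta_j\|^2$ for at least $3k/4$ indices $j\le k$.*

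*(ii) If $G\succ0$ and $\sum_k\|\gamma_k-G\delta_k\|/\|\delta_k\|<\infty$, then $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded and $(B_k-G)\delta_k=o(\|\delta_k\|)$.*

## 3 Solving a barrier problem with flat directions

### 3.1 The flat directions

**Assumptions 3.1** (i) The functions $f$ and $-c_{(i)}$ are convex and $C^2$ on $\mathbb R^n$, with locally Lipschitz Hessians. (ii) The solution set of (1.1) is nonempty and compact. (iii) The rank of $\nabla^2_{xx}\ell(x,e)$ does not depend on $x$.

Let $A(x)$ be the Jacobian of $c$.

**Lemma 3.2** *Under Assumptions 3.1, the null space $\mathcal L$ of $\nabla^2_{xx}\ell(x,\lambda)$ is the same for all $x$ and all $\lambda>0$, and $A(x)$ is injective on $\mathcal L$.*

**Proof.** For $\lambda>0$, this null space is the intersection of those of $\nabla^2f(x)$ and the $\nabla^2c_{(i)}(x)$. So it suffices to consider $\phi=\ell(\cdot,e)$.

Let $\mathcal L=\bigcap_x\ker\nabla^2\phi(x)$. This is the set of $u$ for which $u^\top\nabla\phi$ is constant. Hence some finite set of gradients of $\phi$ affinely spans a translate of $\mathcal L^\perp$. Take $g$ in the relative interior of its convex hull. By convexity, $\phi(x)-g^\top x\ge2\epsilon\|x\|-C$ on $\mathcal L^\perp$ for some $\epsilon>0$. Thus $\phi(x)-g^\top x-\epsilon(1+\|x\|^2)^{1/2}$ has a minimizer on $\mathcal L^\perp$. At that point, $\nabla^2\phi$ is positive definite on $\mathcal L^\perp$. By (iii), its null space is $\mathcal L$ everywhere.

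If $u\in\mathcal L$, then $\nabla f^\top u$ and $Au$ are constant. If $u\ne0$ and $Au=0$, the line through a solution with direction $u$ is feasible. On it, $f$ is affine and bounded below, hence constant. This contradicts (ii). □

Let $\Pi$ be the orthogonal projector onto $\mathcal L^\perp$. For $x$ in a bounded set, the lemma gives

$$\|u\|\le C(\|\Pi u\|+\|A(x)u\|)\quad\text{for all }u. \tag{3.1}$$

### 3.2 Algorithm $\mathrm A_\mu$

We recall the method of [3]. Fix $\mu>0$. An iterate is a triple $z=(x,s,\lambda)$, where $s\in\mathbb R^m$ is a shift. Put $w=c(x)+s$, $W=\operatorname{diag}(w)$, $\Lambda=\operatorname{diag}(\lambda)$ and $\mathcal Z=\{z:w>0,\ \lambda>0\}$. The aim is to find in $\mathcal Z$ a zero of

$$F(z)=(\nabla_x\ell(x,\lambda),\ W\lambda-\mu e,\ s).$$

Given $M\succeq0$, the direction $d=(d^x,d^s,d^\lambda)$ solves

$$Md^x-A^\top d^\lambda=-\nabla_x\ell,\qquad \Lambda d^w+Wd^\lambda=\mu e-W\lambda,\qquad d^s=-s, \tag{3.2}$$

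where $d^w:=Ad^x+d^s$. Eliminating $d^s$ and $d^\lambda$ leaves a system with matrix $Q=M+A^\top W^{-1}\Lambda A$.

For a norm $\|\cdot\|_P$ with dual $\|\cdot\|_D$ and a constant $\tau>0$, the merit function is $\psi=\tilde\psi+\sigma\|s\|_P$, where $\tilde\psi=\varphi+\tau\mathcal V$ and

$$\varphi(x,s)=f(x)-\mu\sum_i\log w_{(i)},\qquad \mathcal V(z)=\lambda^\top w-\mu\sum_i\log(\lambda_{(i)}w_{(i)}).$$

The constants $\omega\in\,]0,\frac12[$, $0<\xi\le\xi'<1$ and $\bar\sigma>0$ are fixed. One starts from $z_1\in\mathcal Z$, $M_1\succ0$ and some $\sigma>0$.

**Algorithm $\mathrm A_\mu$** (one iteration)

1. Solve (3.2), and stop if $d=0$.
2. If $\sigma<\|\lambda+d^\lambda\|_D+\bar\sigma$, replace $\sigma$ by $\max(1.1\,\sigma,\|\lambda+d^\lambda\|_D+\bar\sigma)$.
3. Starting from $\alpha=1$, multiply $\alpha$ by factors in $[\xi,\xi']$ until $z_+=z+\alpha d$ lies in $\mathcal Z$ and $\psi(z_+)\le\psi(z)+\omega\alpha\psi'(z;d)$.
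4. Update $M$ by (2.1), with $\delta=x_+-x$ and $\gamma=\nabla_x\ell(x_+,\lambda_+)-\nabla_x\ell(x,\lambda_+)$.

The formula for $\psi'(z;d)$ in [3, Proposition 3.9] is derived from (3.2) alone. Together with Step 2, it shows that $D:=-\psi'(z;d)$ satisfies

$$D\ge (d^x)^\top Md^x+\|\Lambda^{1/2}W^{-1/2}d^w\|^2+\tau\|(\Lambda W)^{-1/2}(W\lambda-\mu e)\|^2+\bar\sigma\|s\|_P. \tag{3.3}$$

Let us check that the algorithm is well defined. One has $\gamma_k=H_k\delta_k$, where $H_k=\int_0^1\nabla^2_{xx}\ell(x_k+t\delta_k,\lambda_{k+1})\,dt$ has null space $\mathcal L$. Let $S_1\preceq M_1$ be a positive multiple of $\Pi$, and update $S_k$ with the same pairs as $M_k$. Then $S_k$ vanishes on $\mathcal L$. On $\mathcal L^\perp$, it is an ordinary positive definite BFGS sequence for the pairs $(\Pi\delta_k,\gamma_k)$, left unchanged when $\Pi\delta_k=0$. By Lemma 2.1,

$$M_k\succeq S_k. \tag{3.4}$$

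With (3.1), this gives $Q_k\succ0$, and $D_k>0$ whenever $d_k\neq0$.

## 4 Analysis of Algorithm $\mathrm A_\mu$

**Assumption 4.1** The algorithm does not stop, and either $s_k=0$ for some $k$ or $\{\sigma_k\}$ is bounded.

Since $s_{k+1}=(1-\alpha_k)s_k$, the shifts are bounded, and a zero shift stays zero. In that case $\sigma$ has no further influence, and the analysis may give it any fixed value. In the other case $\sigma_k$ is eventually constant. After discarding finitely many iterations, we therefore regard $\sigma$ as fixed.

### 4.1 Convergence

This subsection follows the scheme of [3], with (3.1) and (3.4) in place of strong convexity.

**Theorem 4.2** *Under Assumptions 3.1 and 4.1, $F$ has a unique zero $\hat z=(\hat x,0,\hat\lambda)$ in $\mathcal Z$, and $z_k\to\hat z$ r-linearly.*

**Proof.** We first show that the iterates stay in a compact subset of $\mathcal Z$. As $\psi(z_k)$ decreases and $\mathcal V$ is bounded below, $\varphi(x_k,s_k)\le C$. By concavity, $w_k\le C(1+\|x_k\|)e$. Hence $f(x_k)\le C\log(2+\|x_k\|)$, while $c(x_k)\ge-Ce$. If a subsequence of $\{x_k\}$ tended to infinity, a limit of $x_k/\|x_k\|$ would be a recession direction of $f$ and of all the $-c_{(i)}$, contradicting Assumption 3.1(ii). So $\{x_k\}$ is bounded. The bound on $\varphi$ now keeps $w_k$ away from zero, and the resulting bound on $\mathcal V$ keeps $\lambda_k$ bounded and away from zero.

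It follows that $\Pi/C\preceq H_k\preceq C\Pi$, and (2.2) gives

$$\operatorname{tr}M_{k+1}+\sum_{j\le k}\beta(M_j,\delta_j)\le Ck. \tag{4.1}$$

Apply Lemma 2.2(i) to the nontrivial updates of $S_j$, and use (3.4) and (4.1). For every $k$, at least half of the indices $j\le k$ satisfy

$$\|M_jd_j^x\|^2+\|\Pi d_j^x\|^2\le C\,(d_j^x)^\top M_jd_j^x.$$

Call these indices good. For them, (3.1)–(3.3) give

$$\|d_j\|^2+\|F(z_j)\|^2+\|s_j\|\le CD_j.$$

Also $D_j\le C\|d_j\|$, so these $d_j$ are bounded. For $0\le\alpha\le1/C$ we then have $\psi(z_j+\alpha d_j)\le\psi(z_j)-\alpha D_j+C\alpha^2\|d_j\|^2$. Thus $\alpha_j\ge1/C$, and

$$\|d_j\|^2+\|F(z_j)\|^2+\|s_j\|\le C\big(\psi(z_j)-\psi(z_{j+1})\big)\quad\text{for good }j. \tag{4.2}$$

Along the good indices, $d_j\to0$ and $F(z_j)\to0$. So $F$ has a zero $\hat z\in\mathcal Z$. It is unique, because $\hat x$ is a stationary point of $\varphi(\cdot,0)$, whose Hessian is positive definite by (3.1). By Step 2, or by choice when $s_k=0$, we have $\sigma\ge\|\hat\lambda\|_D+\bar\sigma$. Therefore

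$$\psi(z)-\psi(\hat z)\ge\big[\varphi(x,s)-\varphi(\hat x,0)+\hat\lambda^\top s\big]+\bar\sigma\|s\|_P+\tau\big[\mathcal V(z)-\mathcal V(\hat z)\big].$$

The three terms are nonnegative, the first by convexity of $\varphi$, and they vanish together only at $\hat z$. Since $\psi(z_k)$ decreases to $\psi(\hat z)$, the whole sequence converges to $\hat z$.

A second order expansion of the two brackets and (3.1) give the first inequality below, for $z$ near $\hat z$. The second holds because $\nabla\tilde\psi(\hat z)=(0,-\hat\lambda,0)$ and $F'(\hat z)$ is nonsingular:

$$\|z-\hat z\|^2/C\le\psi(z)-\psi(\hat z)\le C(\|F(z)\|^2+\|s\|).$$

By (4.2), each late good iteration reduces $\psi-\psi(\hat z)$ by a fixed factor. The r-linear convergence follows. □

Let $\hat M=\nabla^2_{xx}\ell(\hat x,\hat\lambda)$. The algorithm is invariant under linear changes of variables, so we assume from now on that $\hat M=\Pi$. Then $\|H_k-\Pi\|\le C\exp(-k/C)$. Lemma 2.2(ii) for $S_k$ and (3.4) give $\kappa\in\,]0,1]$ such that

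$$M_k\succeq\kappa\Pi,\qquad Q_k\succeq I/C,\qquad (d_k^x)^\top(M_k-\Pi)d_k^x\ge-o(\|d_k^x\|^2). \tag{4.3}$$

As observed in [3], a one-sided estimate of this last kind is enough for the line-search.

**Proposition 4.3** *Under Assumptions 3.1 and 4.1, $\alpha_k=1$ and $s_k=0$ for all large $k$.*

**Proof.** By (4.3), $\|d_k\|\le C\|F(z_k)\|\to0$. By (3.1)–(3.3), $\|d_k\|^2\le CD_k$. With all matrices evaluated at $\hat z$,

$$d^\top\nabla^2\tilde\psi(\hat z)d=(d^x)^\top\Pi d^x+\mu\|W^{-1}d^w\|^2+\frac\tau\mu\|\Lambda d^w+Wd^\lambda\|^2.$$

For $d=d_k$, this is at most $D_k+o(\|d_k\|^2)$ by (3.2), (3.3) and (4.3). The penalty term is affine along the step. Hence $\psi(z_k+d_k)-\psi(z_k)\le-\frac12D_k+o(D_k)<-\omega D_k$ for large $k$. □

### 4.2 Model sequences

For large $j$, (3.2) now reads $Q_j\delta_j=-\nabla_x\varphi(x_j,0)$ and $\lambda_{j+1}=W_j^{-1}(\mu e-\Lambda_jA_j\delta_j)$. In particular $\delta_j\ne0$, since otherwise $z_{j+1}=\hat z$. Moreover,

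$$\|z_k-\hat z\|\le C\sum_{j\ge k-1}\|\delta_j\|. \tag{4.4}$$

Put $u_j=\delta_j/\|\delta_j\|$ and $\chi_j=\|\delta_{j+1}\|/\|\delta_j\|$. Expanding $\nabla_x\varphi(\cdot,0)$ between $x_j$ and $x_{j+1}$ gives

$$\chi_jQ_{j+1}u_{j+1}=(M_j-\Pi)u_j+O(\exp(-j/C)).$$

Fix a large $k$, and let $k_1=\lceil\sqrt k\,\rceil$ and $\mathcal I=\{k_1,\dots,k\}$. Since $\|\delta_{k+1}\|\le C\prod_{j\in\mathcal I}\chi_j$, we must estimate this product. A *model sequence* is a sequence $\{U_j\}_{k_1\le j\le k+2}$ updated by (2.1) with the pairs $(u_j,\Pi u_j)$. The constant sequence $\Pi$ is one. Given $\eta\in\,]0,1[$, we define three others by

$$X_{k_1}=M_{k_1},\qquad Y_{k_1}=\kappa\Pi+\eta(M_{k_1}-\kappa\Pi),\qquad Z_{k_1}=\kappa\Pi.$$

Lemma 2.1, (2.2) and (4.1) give

$$\kappa\Pi\preceq Z_j\preceq Y_j\preceq X_j\preceq CkI,\qquad Z_j\preceq\Pi,\qquad \eta X_j\preceq Y_j.$$

Let $b_j$ be $1$ plus the sum of $\beta(U_j,u_j)$ over the four sequences. By (2.2), $\sum_{j=k_1}^{k+1}b_j\le Ck$, so that

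$$\prod_{j=k_1}^{k+1}b_j\le C^k. \tag{4.5}$$

The terms added by the true and the model updates differ by a matrix that vanishes on $\mathcal L$ and has norm $O(\exp(-j/C))$. By (4.3), this matrix lies between $\pm C\exp(-j/C)M_{j+1}$. Induction with Lemma 2.1 then gives $M_j/a\preceq X_j\preceq aM_j$ with $a=1+O(\exp(-\sqrt k/C))$. Consequently $Q_j\preceq X_j+CI$ and, for $j\in\mathcal I$,

$$\chi_jQ_{j+1}u_{j+1}=(X_j-\Pi)u_j+O(\exp(-\sqrt k/C)). \tag{4.6}$$

Taking the scalar product with $u_{j+1}$,

$$\chi_j\le C\,|u_{j+1}^\top(X_j-\Pi)u_j|+\exp(-\sqrt k/C). \tag{4.7}$$

In particular, $\chi_j\le Ck$ always.

For two of our model sequences with $U\succeq V$, define

$$\theta_j=\theta_j(U,V)=\frac{u_j^\top(U_j-V_j)u_j}{u_j^\top U_ju_j}\in[0,1].$$

The next lemma is the main tool. It bounds the mixed term in (4.7) by the $\theta_j$ themselves, and not merely by their square roots.

**Lemma 4.4** $\ |u_{j+1}^\top(U_j-V_j)u_j|\le3b_j\theta_j+b_{j+1}\theta_{j+1}$.

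**Proof.** Write $u=u_j$, $R=U_j-V_j$, $N=u^\top U_ju$, $\nu=u^\top V_ju$ and $r=N-\nu$. If $r=0$, then $Ru=0$. If $\theta_j>\frac12$, then $\|Ru\|\le b_j\le2b_j\theta_j$.

Otherwise $\nu\ge N/2\ge r>0$. Write $u_{j+1}=y+tu$ with $t=u_{j+1}^\top V_ju/\nu$, so that $y^\top V_ju=0$. By (2.1) and the Cauchy–Schwarz inequality for $R$,

$$r_+:=u_{j+1}^\top(U_{j+1}-V_{j+1})u_{j+1}=y^\top Ry-\frac{(y^\top Ru)^2}{N}\ge\frac{(y^\top Ru)^2}{2r}.$$

Hence $|y^\top Ru|\le r+r_+\le b_j\theta_j+b_{j+1}\theta_{j+1}$. Finally, $|t|r\le\|V_ju\|\,r/\nu\le2b_j\theta_j$. □

**Lemma 4.5** *If $V_{k_1}\succeq aU_{k_1}$ with $0<a\le1$, then $\sum_j\theta_j\le-\sum_j\log(1-\theta_j)\le n\log(1/a)$.*

**Proof.** By Lemma 2.1, $U_j$ and $V_j$ have the same null space, and it is contained in $\mathcal L$. Regard them as quadratic forms on the quotient by this space. The ratio $\det U_j/\det V_j$ does not depend on the basis. It is at least $1$, and initially at most $a^{-n}$.

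If $u_j$ is in the null space, nothing changes and $\theta_j=0$. Otherwise, take a basis beginning with $u_j$. If $\Pi u_j\neq0$, the update multiplies $\det U_j$ by $\|\Pi u_j\|^2/u_j^\top U_ju_j$. If $\Pi u_j=0$, then $u_j$ joins the null space and the new form is a Schur complement, of determinant $\det U_j/u_j^\top U_ju_j$. The same holds for $V_j$. In all cases, the ratio is multiplied by $1-\theta_j$. □

### 4.3 R-superlinear convergence

A step almost parallel to $\mathcal L$ can spoil the matrix. The following proof shows that such a step also reduces the error enough to pay for the damage.

**Theorem 4.6** *Under Assumptions 3.1 and 4.1, there is a constant $C$ such that $\|z_k-\hat z\|\le(C/k)^{k/2}$ for all $k$.*

**Proof.** Take $\eta=\exp(-\sqrt k)$ and split

$$X_j-\Pi=(X_j-Y_j)+(Y_j-Z_j)-(\Pi-Z_j).$$

By Lemma 4.5, $\sum\theta_j(X,Y)\le n\sqrt k$ and $\sum\theta_j(\Pi,Z)\le C$.

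For the middle pair, let $J=\{j\in[k_1,k+1]:\|\Pi u_j\|\le\eta^{1/8}\}$. Lemma 2.1 gives $v^\top Y_jv\le Ck\eta\|v\|^2$ on $\mathcal L$, hence $\|Y_j(I-\Pi)\|\le Ck\eta^{1/2}$. If $j\notin J$, then $N:=u_j^\top Y_ju_j\ge\kappa\|\Pi u_j\|^2\ge\kappa\eta^{1/4}$, and

$$\|Y_ju_j\|^2\ge2u_j^\top Y_j\Pi u_j-\|\Pi u_j\|^2\ge2N-\|\Pi u_j\|^2-Ck\eta^{1/2}.$$

Dividing by $N$,

$$\beta(Y_j,u_j)-1\ge\theta_j(Y,Z)-\kappa^{-1}\theta_j(\Pi,Z)-Ck\eta^{1/4}.$$

If $j\in J$, we simply have $\beta(Y_j,u_j)-1\ge\theta_j(Y,Z)-2$. By (2.2), the left-hand sides add up to at most $\operatorname{tr}Y_{k_1}\le C$. Thus $\sum\theta_j(Y,Z)\le C+2|J|$. By (4.7) and Lemma 4.4, there are numbers $t_j\ge k^{-1/2}$ with

$$\chi_j\le Cb_jb_{j+1}t_j\quad(j\in\mathcal I),\qquad\sum_{j\in\mathcal I}t_j\le C(\sqrt k+|J|).$$

For $j\in J$, one has $u_j^\top Y_ju_j\le Ck\eta^{1/4}$. By Lemma 4.5, $1-\theta_j(X,Y)\ge\eta^{1/8}$ with at most $8n$ exceptions. So there is a set $J'\subset J\cap\mathcal I$, with $|J'|\ge|J|-8n-1$, on which $u_j^\top X_ju_j\le Ck\eta^{1/8}$ and hence $\|X_ju_j\|\le Ck\eta^{1/16}$. By (4.7), $\chi_j\le t_j\exp(-\sqrt k/C)$ on $J'$.

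Put $y=|J'|/\sqrt k$. The arithmetic-geometric mean inequality, (4.5) and $k^{k_1}\le C^k$ give

$$\prod_{j\in\mathcal I}\chi_j\le\Big(\frac{C}{\sqrt k}\,(1+y)\exp(-y/C)\Big)^k.$$

The function $(1+y)\exp(-y/C)$ is bounded for $y\ge0$. The result follows from (4.4). □

### 4.4 One flat direction

**Theorem 4.7** *Under Assumptions 3.1 and 4.1, if $\dim\mathcal L\le1$, then $\|z_k-\hat z\|\le(C\log^3k/k)^k$ for all $k\ge2$.*

**Proof.** Take $\eta=\exp(-\log^3k)$. Let $k_2$ be the first $j\in\mathcal I$ such that $v^\top X_jv\le\eta$ for a unit vector $v\in\mathcal L$, with $k_2=k+1$ if there is none. By Lemma 2.1, this inequality persists afterwards.

*Before $k_2$.* For $j<k_2$, a Schur complement shows that $\det X_j\ge\eta\kappa^n$. Also $\det X_{k_1}\le(Ck)^n$, and the determinant of $Z_j$ on $\mathcal L^\perp$ lies in $[\kappa^n,1]$. For $j\le k_2-2$, $X_{j+1}$ is nonsingular, so $\Pi u_j\ne0$ and the update multiplies $\det X_j/\det Z_j$ by $1-\theta_j(X,Z)$. Hence $\sum_{j\le k_2-2}\theta_j(X,Z)\le C\log^3k$.

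Split $X_j-\Pi=(X_j-Z_j)-(\Pi-Z_j)$. By (4.7) and Lemmas 4.4 and 4.5, there are $t_j\ge1/k$ such that

$$\chi_j\le Cb_jb_{j+1}t_j \tag{4.8}$$

for $j\le k_2-3$, with $\sum t_j\le C\log^3k$. Set $t_j=1/k$ for the other $j\in\mathcal I$. We now count the indices at which (4.8) can fail.

*After $k_2$.* Call a quantity negligible if it is $O(k^{-p})$ for every $p$. For $j\ge k_2$, one has $\|X_j(I-\Pi)\|\le C(k\eta)^{1/2}$. Let $J=\{j\in[k_2,k]:\|\Pi u_j\|\le\eta^{1/8}\}$. By (4.7),

$$\chi_j\le Ck\eta^{1/8}\quad\text{for }j\in J. \tag{4.9}$$

Let $G_j$ be the restriction of $\Pi X_j\Pi$ to $\mathcal L^\perp$, so that $\kappa I\preceq G_j\preceq CkI$. For $j\in[k_2,k]\setminus J$, put $v_j=\Pi u_j/\|\Pi u_j\|$. Then, up to a negligible term,

$$G_{j+1}=\mathcal D_{v_j}G_j+v_jv_j^\top. \tag{4.10}$$

Let $G\succ0$, $\|v\|=1$ and $\zeta\notin\mathbb R$. Put $N=v^\top Gv$ and $h=v^\top G(G-\zeta I)^{-1}v$. The determinant formula for a rank two correction gives

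$$\frac{\det(\mathcal D_vG+vv^\top-\zeta I)}{\det(G-\zeta I)}=-\frac{\zeta h}{N}\Big(1+\frac{h-1}{\zeta}\Big)+\frac{h^2}N=\frac{(1-\zeta)h}{N}.$$

Choose $\zeta=1+\mathrm i/k$. Decompose $v_j=v_j'+v_j''$, where $v_j'$ is the component along the eigenvalues of $G_j$ lying within $1/k$ of $1$. Set $\vartheta_j=(v_j'')^\top G_jv_j''/v_j^\top G_jv_j$. For $(G,v)=(G_j,v_j)$, the ratio above is a weighted average of $(1-\zeta)/(g-\zeta)$ over the eigenvalues $g$. Its modulus is therefore at most $1-\vartheta_j+\vartheta_j/\sqrt2$.

The function $\Phi(G)=\log|\det(G-\zeta I)|$ is $nk$-Lipschitz on symmetric matrices, and $|\Phi(G_j)|\le C\log k$. At each $j\notin J$, it decreases by at least $\vartheta_j/4$, up to a negligible term. Hence

$$\sum_{j\in[k_2,k]\setminus J}\vartheta_j\le C(1+|J|)\log k. \tag{4.11}$$

*Two small values of $\vartheta$ force a fast step.* Suppose that $j,j+1\in[k_2,k]\setminus J$ and $\vartheta_j,\vartheta_{j+1}\le\vartheta\le\frac12$. We show that $\chi_j\le C/k$ if $\vartheta$ is a small enough constant.

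Write $\|y\|_Q^2=y^\top Q_{j+1}y$. For $i=j,j+1$, we have $(1-\vartheta_i)v_i^\top G_iv_i\le2$, hence $(v_i'')^\top G_iv_i''\le4\vartheta$. Since $G_i\succeq\kappa I$ and $Q_{j+1}\preceq X_i+CI$ for both values of $i$, it follows that $\|v_i''\|_Q\le C\sqrt\vartheta$.

Let $B_i=G_i-I$, $g=\|\Pi u_j\|B_jv_j$ and $q=\|u_{j+1}\|_Q\ge1/C$. By (4.6), $g=\chi_jQ_{j+1}u_{j+1}$ up to a negligible term. Thus

$$\chi_jq^2\le|g^\top v_{j+1}|+1/k,\qquad |g^\top v_i''|\le C\sqrt\vartheta\,\chi_jq+1/k.$$

Write $v_{j+1}'=tv_j+y$ with $y\perp v_j$, so that $|t|\le1$, $\|y\|\le1$ and

$$v_{j+1}=v_{j+1}''+tv_j''+tv_j'+y.$$

Clearly $|g^\top v_j'|\le1/k$. By (4.10), $B_{j+1}v_j$ is negligible, so $\|B_{j+1}y\|\le2/k$. Again by (4.10), up to a negligible term,

$$B_{j+1}y=B_jy-\frac{v_j^\top B_jy}{v_j^\top G_jv_j}\,G_jv_j.$$

The scalar product with $v_j'$ gives $(1-\vartheta_j)|v_j^\top B_jy|\le4/k$, hence $|g^\top y|\le8/k$. Altogether $\chi_jq^2\le C\sqrt\vartheta\,\chi_jq+C/k$, which proves the claim.

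*Conclusion.* By (4.11), inequality (4.8) holds for all but $C(1+|J|)\log k$ indices of $\mathcal I$. At the exceptional indices, $\chi_j\le Ck^2t_j$, and on $J$ we gain the further factor $\eta^{1/8}$ from (4.9). By (4.5) and the arithmetic-geometric mean inequality,

$$\prod_{j\in\mathcal I}\chi_j\le\Big(\frac{C\log^3k}{k}\Big)^k\exp\Big(C(1+|J|)\log^2k-\tfrac18|J|\log^3k\Big).$$

The last factor is at most $C^k$, and (4.4) completes the proof. □

## 5 A quadratic program with one flat direction

Let $x=(a,b)$ and consider

$$\min\ \tfrac12a^2+3a+b\quad\text{subject to}\quad e+Ax\ge0,\qquad A=\begin{pmatrix}1&2\\2&-1\end{pmatrix}. \tag{5.1}$$

Here $A=A^\top$, $A^2=5I$ and $f=\frac12a^2+e^\top c(x)-2$. So Assumptions 3.1 hold, with $\hat M=\Pi=\operatorname{diag}(1,0)$. We take $\mu=1$ and $s=0$, which gives $\hat x=0$ and $\hat\lambda=e$. The other constants of the algorithm are arbitrary. Put $K=\Pi+A^2=\operatorname{diag}(6,5)$, and write $F=(r,p)$ with $r=\nabla_x\ell$ and $p=W\lambda-e$.

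If $M\succ0$ and $\delta_a\ne0$, formula (2.1) becomes

$$M_+=\Pi+v_+v_+^\top,\qquad v_+=\Big(\frac{\det M}{\delta^\top M\delta}\Big)^{1/2}(-\delta_b,\delta_a). \tag{5.2}$$

We therefore consider matrices $M=\Pi+vv^\top$, for which $\det M=v_b^2$. Since $M\succeq\Pi$, the proof of Proposition 4.3 gives a neighborhood of $\hat z$, independent of $v$, in which $\|d\|\le C\|F\|$ and the unit step passes the test of Step 3 strictly. There, $\|F\|$ is comparable to $\|z-\hat z\|$, and (3.2) gives

$$(K+vv^\top)\delta=-r-Ap+O(\|F\|^2),\qquad d^\lambda=\tfrac15A(M\delta+r), \tag{5.3}$$

$$r_+=-vv^\top\delta,\qquad p_+=(A\delta)\circ d^\lambda, \tag{5.4}$$

where $\circ$ is the componentwise product.

### 5.1 The rate of Theorem 4.7 is attained

**Theorem 5.1** *For Problem (5.1), with $\mu=1$ and $s_1=0$, there is a nonempty open set of starting data $(x_1,\lambda_1,M_1)$ for which*

$$\log\|z_k-\hat z\|=-k\log k+O(k\log\log k).$$

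**Proof.** By Theorem 4.7, only the lower bound is needed. Rescale $b$ so that $K=6I$. Let $t_j=\delta_{j,b}/\delta_{j,a}$ and $h_j=1/\det M_{j+1}$. By (5.2),

$$M_{j+1}=\Pi+R_{j+1},\qquad R_{j+1}=\frac1{h_j}\binom{t_j}{-1}\binom{t_j}{-1}^{\!\top},\qquad h_{j+1}=h_j+(t_{j+1}-t_j)^2.$$

Put $U_j=t_j-1/t_j$ and

$$\Omega_j=U_j-U_{j-1}=(t_j-t_{j-1})\Big(1+\frac1{t_jt_{j-1}}\Big).$$

Suppose that at some initial index $j$, the matrix $M_j$ has the above form, $h_j$ is large, and

$$|U_{j-1}|,|U_j|<3,\qquad0.9<|\Omega_j|<1.1,\qquad\|F_j\|<h_j^{-4}. \tag{5.5}$$

We prove by induction that, for a suitable absolute constant $C_1$, all later indices satisfy

$$|U_{j-1}|,|U_j|\le C_1\log h_j,\qquad\tfrac12\le|\Omega_j|\le2,\qquad\|F_j\|<h_j^{-4}. \tag{5.6}$$

Write $O^*(h_j^{-i})$ for a quantity bounded by $h_j^{-i}$ times a fixed power of $\log h_j$. Under (5.6), the numbers $t_j$, $t_{j-1}$, $t_j-t_{j-1}$ and their inverses are $O^*(1)$. By (5.3) and (5.4),

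$$(6I+R_{j+1})\delta_{j+1}=\delta_{j,a}\frac{t_{j-1}-t_j}{h_{j-1}}\left[\binom{t_{j-1}}{-1}+O^*(h_j^{-3})\right]. \tag{5.7}$$

Hence $t_{j+1}=-1/t_{j-1}+O^*(h_j^{-1})$ and $h_{j+1}=h_j+O^*(1)$. By (5.4), $\|F_{j+1}\|=O^*(h_j^{-1})\|F_j\|$, so the last condition in (5.6) persists.

The scalar product of (5.7) with $(1,t_{j-1})$ gives

$$6(1+t_{j-1}t_{j+1})=-\frac{t_j\Omega_j}{h_j}+O^*(h_j^{-2}).$$

Since $U_{j+1}-U_{j-1}=(1+t_{j-1}t_{j+1})(1/t_{j-1}-1/t_{j+1})$, we obtain

$$\Omega_{j+1}+\Omega_j=U_{j+1}-U_{j-1}=\Omega_j\,\frac{t_jt_{j+1}-t_{j-1}t_j}{6h_j}+O^*(h_j^{-2}). \tag{5.8}$$

Moreover,

$$h_{j+1}-h_{j-1}\ge\tfrac12(t_{j+1}-t_{j-1})^2\ge\tfrac13(U_{j-1}^2+4). \tag{5.9}$$

As $|t_j|\le|U_{j-1}|+3$, these two relations give $|U_{j+1}-U_{j-1}|\le C_0\log(h_{j+1}/h_{j-1})$ with an absolute constant $C_0$. Summing over indices of equal parity yields the first condition in (5.6), with $C_1=C_0+1$.

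By (5.8), the quantity $\log|\Omega_j|+t_{j-1}t_j/(6h_j)$ changes by $O^*(h_j^{-2})$ at each iteration. By (5.9), the sum of these changes is arbitrarily small when the initial $h_j$ is large. This gives the second condition and closes the induction.

Now $h_{j+1}\le h_j+C\log^2h_j$, so $h_j\le Cj\log^2j$ for large $j$. By (5.7), $|\delta_{j+1,a}|\ge|\delta_{j,a}|/(j\log^Cj)$ for large $j$. Since $\|\delta_k\|\le C\|z_k-\hat z\|$, the lower bound follows.

It remains to realize (5.5). Choose $t_0=1$, a large $h_0$, and the corresponding matrix $M_1$. Take $\lambda_1=e$ and $x_1$ very small. Then $\delta_1=-(K+R_1)^{-1}Kx_1+O(\|x_1\|^2)$, so we can make $U_1$ as close to $1$ as we wish. Condition (5.5) then holds at $j=1$ and, by (5.8), at $j=2$. By (5.2), $M_2$ has the required form for all nearby starting data, and (5.5) at $j=2$ is an open condition on these data. □

### 5.2 Failure of q-superlinear convergence

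**Theorem 5.2** *For Problem (5.1), with $\mu=1$ and $s_1=0$, there are starting data $z_1$ and $M_1\succ0$, arbitrarily close to $\hat z$ and $\hat M$, for which all stepsizes equal one, all the $M_k$ are positive definite, $z_k\to\hat z$, and*

$$\limsup_{k\to\infty}\frac{\|z_{k+1}-\hat z\|}{\|z_k-\hat z\|}>0.$$

**Proof.** By (5.2), a step very close to the $b$-axis makes $M_+$ close to $2\Pi$. We arrange for this to happen every fifth iteration.

Call a state $(z,v)$ *$\epsilon$-ready* if:

- $0<\|v\|\le\epsilon$, and the line spanned by $v$ makes an angle at most $\epsilon$ with $(324,715)$;
- $\|F\|\le\epsilon\|v\|^2$ and $\delta_b\ne0$.

For such a state, put $q=\delta_a/\delta_b$, $\rho=\|v\|^2\|\delta\|$ and $y=q^2/\rho^4$. Note that $\rho\le C\epsilon^5$.

*One cycle.* Give this state the index $0$, and let $\epsilon\to0$ with $y$ in a compact subset of $]0,\infty[$. For a scalar $t>0$ and a fixed vector $\bar g$, write $g\simeq t\bar g$ if $g/t$ tends uniformly to a positive multiple of $\bar g$, the multiple being independent of $y$. We apply (5.2)–(5.4) repeatedly.

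First, $r_1\simeq\pm\rho\,(324,715)$ and $p_1=o(\rho)$. Since $q=o(\|v_0\|)$, the vector $v_1$ is $(-1,q)$ times a scalar tending to $\pm1$. Hence $\delta_1\simeq\pm\rho\,(324/7,143)$, $r_2\simeq\pm\rho\,(1,0)$ and $p_2=O(\rho^2)$. In particular,

$$\|F_2\|/\|F_1\|\ \text{ tends to a positive constant.} \tag{5.10}$$

Also $\det M_1=y\rho^4(1+o(1))$. The limiting directions of $\delta_1$ and of the steps $\delta_2,\delta_3,\delta_4$ found below have nonzero first components. By (5.2), we thus get successively $\|v_i\|^2\simeq y\rho^4$ for $i=2,\dots,5$.

To leading order, $d_2^\lambda=-A\delta_2$, and $d_i^\lambda=\frac15\delta_{i,a}(1,2)$ for $i=3,4$. This gives:

| $i$ | $\delta_i\simeq$ | $p_{i+1}\simeq$ | $r_{i+1}$ |
|---|---|---|---|
| 2 | $\pm\rho\,(1,0)$ | $\rho^2(-1,-4)$ | $O(\rho^5)$ |
| 3 | $\rho^2(15,-4)$ | $\rho^4(7,68)$ | $O(\rho^6)$ |
| 4 | $\rho^4(-715,324)$ | $\rho^8(67,3508)$ | $\simeq y\rho^8(-4,-15)$ |

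For the last entry, $v_4$ is asymptotically parallel to $(4,15)$, whose scalar product with $(-715,324)$ is $2000>0$. By (5.3), there are constants $a_1,a_2>0$ such that

$$K\delta_5=\rho^8\big[a_1(-7083,\,3374)+a_2\,y\,(4,\,15)+o(1)\big]. \tag{5.11}$$

In the limit, the second component of the bracket is positive, and the first changes sign at $y_*=7083a_1/(4a_2)$.

The vector $r_2$ is exactly parallel to $(-1,q)$. The terms neglected in computing $\delta_2,\delta_3,\delta_4$ have relative size $O(\rho)$. So the directions of these steps are those of the table up to $O(\rho)$, and the line spanned by $v_5$ makes an angle $O(\rho)$ with $(324,715)$. Furthermore, $\|F_5\|=O(\rho^8)=O(\rho^4\|v_5\|^2)$. Thus, for small $\epsilon$ and $y\in[y_*/2,2y_*]$, state $5$ is $(\epsilon/2)$-ready.

*Repeating the cycle.* By (5.11), there is $q_*\in\,]0,\frac12]$ such that, for small $\epsilon$, state $5$ has $q\le-q_*$ when $y=y_*/2$, and $q\ge q_*$ when $y=2y_*$. Define an *$\epsilon$-arc* to be a continuous family of $\epsilon$-ready states, indexed by a compact interval, with $q\le-q_*$ at one end and $q\ge q_*$ at the other.

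On an $\epsilon$-arc with $\epsilon$ small, the continuous function $y$ takes the value $0$ and a value larger than $2y_*$. So there is a compact subinterval on which $y$ stays in $[y_*/2,2y_*]$ and takes the two extreme values at the ends. On this subinterval, the next five steps have unit stepsize and $\delta_a\ne0$, and they produce an $(\epsilon/2)$-arc.

To obtain a first $\epsilon$-arc, take $v$ of norm $\epsilon$ parallel to $(324,715)$, $\lambda=e$, and

$$x=-\epsilon'K^{-1}(K+vv^\top)\binom t1,\qquad t\in[-1,1],$$

with $\epsilon'>0$ small enough. Indeed, $\delta=\epsilon'(t,1)+O(\epsilon'^2)$.

Iterating the construction gives nested nonempty compact intervals. A parameter in their intersection defines a run that converges to $\hat z$ and has $\delta_a\ne0$ at every step, so that $M_k\succ0$ for all $k$. By (5.10), the ratio $\|F_{k+1}\|/\|F_k\|$ is bounded away from zero at every fifth iteration. Since $\|F\|$ is comparable to $\|z-\hat z\|$, the theorem follows. □
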